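# Private and Robust Linear Regression with Ill-Conditioned and Corrupted Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for $d$-dimensional linear regression that withstands adversarial corruption of both labels and covariates. It uses $\tilde O(d/\alpha^2+d/(\varepsilon\alpha))$ samples, whatever the condition number $\kappa$ of the unknown covariance. If an $\alpha$ fraction of the samples is corrupted, and the covariates are changed in an $\eta\le\alpha$ fraction, its error relative to the noise level is $\tilde O(\alpha+\min\{\sqrt{\eta\kappa},\eta\sqrt d\})$. For $\eta=0$, this removes the factor $\kappa^{1/2}$ from the main theorem of Liu, Jain, Kong, Oh and Suggala (2023). For $\eta>0$, the previous efficient private algorithm for unknown covariance needs $d^2$ samples. Up to logarithms, the fraction of corrupted covariates that we tolerate matches a known low-degree lower bound for algorithms with $\tilde O(d)$ samples, private or not.

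## 1 Introduction

Differential privacy (DP), due to Dwork et al. (2006), requires that the output distribution of an algorithm barely change when one record is replaced. Robustness requires that the output stay accurate when many records are replaced. We ask for both in linear regression. The clean samples satisfy $y_i=x_i^\top w^*+z_i$, where $x_i\in\mathbb R^d$ has unknown covariance $\Sigma$ and $z_i$ has variance $\sigma^2$. The error of an estimate $w$ is $\|w-w^*\|_\Sigma/\sigma$, where $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$.

In exponential time, the HPTR algorithm of Liu, Kong and Oh (2022) reaches error $\tilde O(\alpha)$ from $\tilde O(d/\alpha^2+d/(\varepsilon\alpha))$ samples, an $\alpha$ fraction of which may be arbitrary. The efficient algorithm of Liu et al. (2023) needs $\tilde O(d/\alpha^2+\kappa^{1/2}d/(\varepsilon\alpha))$ samples, where $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, and allows only the labels to be corrupted. They ask whether $\kappa$ can be removed. They also ask whether corrupted covariates can be handled at this sample size, even for constant $\kappa$.

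Later work removed $\kappa$ for uncorrupted data (Brown et al., 2024; Rubinstein et al., 2026), and handled corrupted covariates at the price of $d^2$ samples (Anderson et al., 2025). We obtain robustness and a nearly optimal, $\kappa$-free sample size together.

**Theorem 1** (informal version of Theorem 4 with label corruption). *Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in polynomial time. Given $n=\tilde O(d/\alpha^2+d/(\varepsilon\alpha))$ sub-Weibull samples with an $\alpha$ fraction of corrupted labels, it has error $\tilde O(\alpha)$.*

The algorithm needs no further samples when covariates are corrupted too.

**Theorem 2** (informal version of Theorem 4 with covariate corruption). *Suppose also that an $\eta\le\alpha$ fraction of the covariates is corrupted. With the same $n$, the error is $\tilde O(\alpha+\min\{\sqrt{\eta\kappa},\eta\sqrt d\})$, provided this quantity is below a small constant.*

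For independent noise with $p\ge4$ bounded moments, Liu et al. (2023) use $\tilde O(d/\alpha^{2p/(p-1)}+\kappa^{1/2}d/(\varepsilon\alpha^{p/(p-1)}))$ samples and tolerate an $O(\alpha^{p/(p-1)})$ fraction of corrupted labels. These losses can be avoided.

**Theorem 3** (informal version of Theorem 4 with heavy-tailed noise). *Theorems 1 and 2 also hold when the noise is independent of the covariates and has only a bounded fourth moment.*

**Contributions.** To our knowledge, this is the first efficient private algorithm that tolerates an $\alpha$ fraction of corrupted labels at a nearly optimal sample size for every covariance. It is also the first with nearly linear sample size and unknown covariance that tolerates a constant fraction of corrupted covariates when $\kappa$ is constant. It needs no bounds on $\Sigma$, $\sigma$ or $w^*$.

Section 2 gives the setting and compares our approach with earlier ones. Section 3 states the algorithm and the main theorem, and Section 4 treats scale estimation. Section 5 outlines the analysis. Full proofs are in the appendix.

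## 2 Problem formulation and background

A centered random vector $x$ is *$(K,a)$-sub-Weibull* if, for all $v\neq0$,
$$\mathbb E\exp\Big[\Big(\frac{\langle v,x\rangle^2}{K^2\,\mathbb E\langle v,x\rangle^2}\Big)^{1/(2a)}\Big]\le2 .$$
The case $a=1/2$ is sub-Gaussian.

**Assumption 1** (model). The clean samples are i.i.d. with $y_i=x_i^\top w^*+z_i$. The covariate $x_i$ is centered and $(K,a)$-sub-Weibull, with covariance $\Sigma\succ0$. The noise is centered, with variance $\sigma^2>0$ and $\mathbb E[x_iz_i]=0$. One of the following holds:

- (i) $z_i$ is $(K,a)$-sub-Weibull, and may depend on $x_i$;
- (ii) $z_i$ is independent of $x_i$, and $\mathbb Ez_i^4\le K^4\sigma^4$.

Case (i) is the main model of Liu et al. (2023). Case (ii) contains their heavy-tailed model.

**Assumption 2** ($(\alpha,\eta)$-corruption). After seeing the clean data, an adversary alters at most $\alpha n$ rows arbitrarily. It changes the covariate in at most $\eta n$ rows, where $\eta\le\alpha$.

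Thus $\eta=0$ is label corruption and $\eta=\alpha$ is strong contamination. The algorithm knows $\alpha$, $K$, $a$ and the noise case. It does not know $\eta$.

**Notation.** Constants $C,c$, with or without subscripts, depend only on $(K,a)$. Those without subscripts may change between lines. For failure probability $\zeta$ and a large constant $C_D$, put
$$\ell=\log(n/\zeta),\qquad D=C_D\sqrt d\,\ell^a,\qquad \beta(\eta)=\min\{\sqrt{\eta\kappa},\ \eta D\}.$$
For a set $G$ of rows, $N_G(v)=\sum_{i\in G}|x_i^\top v|$. The notation $\tilde O$ hides constants and powers of $\ell$ and $\log(1/\delta)$.

**Background on DP.** Two datasets of equal size are *neighbors* if they differ in at most one row. Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on any two neighbors are $(\varepsilon,\delta)$-close. Appendix B lists the tools we use.

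### 2.1 Comparisons with prior work

Liu et al. (2023) run about $\kappa$ steps of clipped, noisy gradient descent. Composition over these steps costs $\kappa^{1/2}$. Brown et al. (2024) instead perturb a least squares solution once, with noise shaped by the empirical covariance. They first test that the data are close to having small leverages and residuals, a test that corrupted data need not pass.

**Technical ingredients.** We also perturb once. The estimator is a weighted Huber-type fit, and the noise is shaped by its Hessian. Three ingredients make this work under corruption.

1. A spectral filter limits the variance of the corrupted covariates. Its keep-or-delete decisions on all rows other than $j$ are, taken together, private with respect to row $j$. Later steps therefore see neighboring datasets, however many rows are deleted.
2. Weights based on $\ell_1$ sensitivities limit the influence of each row. Corrupted rows can inflate $\sum_i(x_i^\top v)^2$ by a factor $\kappa$ even after filtering, but they barely affect $\sum_i|x_i^\top v|$.
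3. A convex program certifies that the fit and its Hessian are stable. The certificate has low sensitivity, so it can be tested privately.

Appendix A credits the ideas on which these build.

## 3 Robust and DP linear regression

### 3.1 Algorithm

Let $c_0\le1/2$ be the small-ball constant of Lemma C.1. The first two procedures apply to any block of $b$ rows.

**Spectral filter.** Given $\Lambda>0$, set $\xi_i=x_i/\sqrt{\Lambda b}$, $\mu=b/D^2$ and $W(q)=4\mathbf I-\sum_iq_i\xi_i\xi_i^\top$. Let $q$ maximize
$$\Phi(q)=\sum_i\big(2q_i-q_i^2/2\big)+\mu\log\det W(q)\quad\text{over }q\in[0,1]^b,\ W(q)\succ0. \tag{1}$$
Draw independent $\nu_i\sim\mathcal N(0,1/(400\ell))$. Keep row $i$ if $q_i+\nu_i\ge1/2$. Otherwise *delete* it, which means replacing it by $(0,0)$.

**Core weights.** Call a set $G$ of rows *$\tau$-balanced* if
$$\tau|x_i^\top v|\le N_G(v)\quad\text{for all }i\in G\text{ and all }v\in\mathbb R^d .$$
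A union of $\tau$-balanced sets is $\tau$-balanced. So there is a largest one, the *core* $G_\tau$, and $G_{\tau+1}\subseteq G_\tau$. Define
$$T=\Big\lfloor\frac{c_0b}{12D}\Big\rfloor,\qquad \omega_i=\frac1T\,\#\{\tau\in\{2T+1,\dots,3T\}:i\in G_\tau\}. \tag{2}$$
Row $i$ is *active* if $\omega_i>0$.

**Parameters.** The algorithm works on a random subsample of $m$ rows, where
$$Q=C_QD^2\ell^2\log\tfrac2\delta,\quad m=\Big\lceil Q+\frac{d+\ell}{\alpha^2}\Big\rceil,\quad \varepsilon_0=\sqrt{\frac Qm},\quad \delta_0=\frac\delta4,\quad k=\Big\lceil\frac{C_k\,\ell\log(2/\delta)}{\varepsilon_0}\Big\rceil .$$
With $T$ taken at $b=m$, let
$$B=\frac{20}{\sqrt{c_0}},\qquad h=\frac{B\sqrt m}{T},\qquad \phi=\frac{C_\phi h\sqrt{\log(2/\delta)}}{\varepsilon_0}.$$
Let $M=C_M\log^a(1/\alpha)$ in noise case (i), and $M=C_M$ in case (ii). The constants $C_M,C_k,C_\phi$ are large, and $C_Q$ is chosen large after them.

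**Fit and certificate.** Let $\rho$ be the even function with $\rho(0)=0$ and $\rho''(r)=e^{-(|r|-1)_+}$, and let $\psi=\rho'$. Then $\psi(r)=r$ on $[-1,1]$, $|\psi|\le2$, and $\log\rho''$ is $1$-Lipschitz. Given $\theta>0$, define
$$L(w)=\sum_{i=1}^m\omega_i^2\,\rho(x_i^\top w-y_i/\theta),\qquad \hat w=\arg\min L,\qquad J=\nabla^2L(\hat w).$$
If the active covariates span $\mathbb R^d$, then $\hat w$ exists, is unique, and has $J\succ0$. In that case put
$$R_\tau=\max\Big\{\sum_{i\in G_\tau}\sqrt{x_i^\top Vx_i}\ :\ V\succeq0,\ \operatorname{Tr}(JV)\le1\Big\}, \tag{3}$$
$$\mathrm{score}=\max\big\{s\in\{1,\dots,k\}:R_{2T-s}\le Be^{-s/k}\sqrt m\big\}. \tag{4}$$
The score is $0$ if no $s$ qualifies or the active covariates do not span.

> **Algorithm 1: Private regression with corrupted rows**
>
> 1. If $n<\max\{m,\,150\sqrt{Qm}/\varepsilon\}$, return $\perp$.
> 2. Draw $m$ rows without replacement, in random order. Call them $S_0$.
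> 3. Obtain $(\Lambda,\hat\sigma)$ from Algorithm 2 on $S_0$, returning $\perp$ if it aborts. Set $\theta=M\hat\sigma$.
> 4. Apply the spectral filter with parameter $\Lambda$ to $S_0$.
> 5. On the filtered data, compute $\omega$, $\hat w$, $J$ and the score.
> 6. If the active covariates do not span, or $\mathrm{score}+\mathrm{Lap}(3/\varepsilon_0)\le k/2$, return $\perp$.
> 7. Return $\tilde w=\theta(\hat w+\phi J^{-1/2}g)$, where $g\sim\mathcal N(0,\mathbf I)$.

### 3.2 Analysis

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $\alpha,\delta,\zeta\in(0,1/2)$. Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in polynomial time. There are constants $c,C$ for which the following holds. Suppose that Assumptions 1 and 2 hold, that $\alpha\le c$ and $\beta(\eta)\le c$, and that*
$$n\ge C\left(\frac{d+\ell}{\alpha^2}+\frac{\ell^{a+1}\sqrt{d(d+\ell)\log(2/\delta)}}{\varepsilon\alpha}+\frac{d\,\ell^{2a+2}\log(2/\delta)}{\varepsilon}\right). \tag{5}$$
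*Then, with probability at least $1-\zeta$,*
$$\|\tilde w-w^*\|_\Sigma\le CM\sigma\Big(\alpha\log^a(1/\alpha)+\min\{\sqrt{\eta\kappa},\ \eta D\}\Big). \tag{6}$$

The proof is in Appendices F and G.

**Optimality.** For $\eta=0$ in case (i), the error is $O(\sigma\alpha\log^{2a}(1/\alpha))$, the rate of Liu et al. (2023). They show that label corruption forces error $\Omega(\sigma\alpha)$. For polynomially small $\delta$, (5) matches the lower bound $\Omega(d/\alpha^2+d/(\varepsilon\alpha))$ of Cai, Wang and Zhang (2021) up to logarithms. That lower bound holds without corruption.

**Comparisons with the state of the art.** The table lists sample sizes for error $\tilde O(\alpha)$. We write $l=\log(1/\delta)$ and omit other logarithms. The last two columns give the corrupted fraction covered by the stated guarantee.

| Algorithm | Samples | Labels | Covariates |
|---|---|---|---|
| HPTR (exponential time) | $\frac d{\alpha^2}+\frac{d+l}{\varepsilon\alpha}$ | $\alpha$ | $\alpha$ |
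| Liu et al. (2023) | $\frac d{\alpha^2}+\frac{\sqrt\kappa\,d\,l}{\varepsilon\alpha}$ | $\alpha$ | – |
| Brown et al. (2024) | $\frac d{\alpha^2}+\frac{d\sqrt l}{\varepsilon\alpha}+\frac{d\,l^2}{\varepsilon^2}$ | – | – |
| Rubinstein et al. (2026) | $\frac d{\alpha^2}+\frac{d\,l}{\varepsilon\alpha}$ | – | – |
| Anderson et al. (2025), Gaussian data | $\frac{d^2}{\alpha^2}+\frac d{\varepsilon\alpha}+\frac l\varepsilon$ | $\alpha$ | $\alpha$ |
| Theorem 4 | $\frac d{\alpha^2}+\frac{d\sqrt l}{\varepsilon\alpha}+\frac{d\,l}\varepsilon$ | $\alpha$ | $\max\{\frac{\alpha^2}\kappa,\frac\alpha{\sqrt d}\}$ |

On clean data, (5) agrees with the best earlier efficient bound up to logarithms. The improvement is that the same sample size now suffices under both kinds of corruption. Chen et al. (2026) obtain private and robust regression with sample size nearly linear in $d$ when the covariates are known to be isotropic Gaussian.

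### 3.3 Lower bounds

Two results of Adil et al. (2026) indicate that the dependence on $\eta$ is inherent for efficient algorithms, even with Gaussian data and no privacy. Our proofs do not use them.

**The error.** Let $\eta\kappa\lesssim1$. By their Theorem 1.3, a statistical query algorithm with error $o(\sqrt{\eta\kappa})$ makes either $2^{d^{\Omega(1)}}$ queries, or one query that takes $\Omega(d^2/(\sqrt\kappa\,e^{O(1/\eta)}))$ samples to simulate. This extends Diakonikolas, Kong and Stewart (2019), and is informative for $\eta\gtrsim1/\log d$. In case (ii), the covariate term in (6) is $O(\sigma\sqrt{\eta\kappa})$, with no logarithmic loss.

**The tolerated fraction.** Let $\eta\gg d^{-1/2}$, and let $\eta\kappa$ exceed a large constant. Their Theorem 1.4 gives low-degree evidence that nontrivial estimation then needs $\tilde\Omega(d\eta^2\min\{\kappa^2,d\})$ samples. With $\tilde O(d)$ samples, this limits $\eta$ to $1/\min\{\kappa,\sqrt d\}$, up to logarithms. For constant $\alpha$ and $\varepsilon$, Theorem 4 reaches that limit for every $\kappa$.

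## 4 Private estimation of the two scales

Algorithm 1 needs $\lambda_{\max}=\lambda_{\max}(\Sigma)$ and $\sigma$ up to constant factors. Like Liu et al. (2023), we compute a robust statistic on disjoint batches and release a heavy bin of a private histogram. Put
$$c_1=(c_0/32)^2,\qquad A_0=\sqrt{2/c_1},\qquad A=2A_0(1+16A_0/c_0).$$

To *aggregate* $k$ nonnegative numbers, run the $(\varepsilon_0,\delta_0)$-DP histogram of Appendix B on the bins $\{0\}$ and $[A^{2j},A^{2j+2})$, $j\in\mathbb Z$. If the heaviest reported bin is the $j$-th, return $A^{2j+3}$. Abort if it is $\{0\}$ or no bin is reported.

> **Algorithm 2: Robust and private scale estimator**
>
> 1. Take $k$ consecutive batches of $b=\lfloor m/k\rfloor$ rows from $S_0$.
> 2. On each batch, minimize $\|\frac1b\sum_iq_ix_ix_i^\top\|_2$ over $q\in[0,1]^b$ with $\sum_iq_i\ge(1-c_1)b$. Aggregate the minimum values to get $\Lambda$.
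> 3. On each batch, run the spectral filter with $\Lambda$, compute the core weights of the filtered batch, and find a minimizer $w$ of $\sum_i\omega_i^2|y_i-x_i^\top w|$. Record the $\lceil c_0b/2\rceil$-th largest absolute residual of $w$ on the unfiltered batch.
> 4. Aggregate the recorded values to get $\hat\sigma$. Return $(\Lambda,\hat\sigma)$.

**Theorem 5.** *Algorithm 2 is $(2\varepsilon_0,2\delta_0)$-DP. Under the hypotheses of Theorem 4, with probability at least $1-\zeta/2$, it returns $\Lambda\in[\lambda_{\max},A^4\lambda_{\max}]$ and $\hat\sigma\in[\sigma,A^4\sigma]$.*

The proof is in Appendix E.

## 5 Main ideas in the analysis

Replacing one row moves the other coordinates of the solution of (1) by at most $\mu^{-1/2}=D/\sqrt m$ in Euclidean norm. If $q$ were used directly as regression weights, this movement could be amplified by $\sqrt\kappa$ in the fit. We therefore add noise to $q$ and round. This hides the movement at a privacy cost $\varepsilon_0=\tilde O(\sqrt{d/m})$, which is $\tilde O(\alpha)$ when $m\approx d/\alpha^2$. Subsampling reduces the cost to about $\varepsilon_0m/n=\tilde O(d/(\alpha n))$, which explains the term $d/(\varepsilon\alpha)$.

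The cores of neighboring datasets interlace. Hence each weight $\omega_i$ on a common row moves by at most $1/T\approx\sqrt d/m$, on every input. A positive score certifies that $N_{G_{2T}}(v)\le B\sqrt m\,\|v\|_J$ for all $v$. This one inequality controls both the replaced row and the total effect of the moving weights. It shows that $\hat w$ moves by $O(h)$ in the $J$-norm, and that $J$ moves by $O(h^2)$ in relative Frobenius norm.

For accuracy, let $F$ be the rows with corrupted covariates that survive the filter and lie in the core. The filter and Cauchy–Schwarz give $N_F(v)\lesssim\sqrt{\eta\kappa}\,m\|v\|_\Sigma$. When $\eta D$ is small, balancedness gives $N_F(v)\lesssim\eta D\,m\|v\|_\Sigma$. Since $\psi$ is bounded, the smaller bound controls the bias. It also shows that the certificate holds on the corrupted data.

## 6 Discussion

Theorem 4 answers the first question of Liu et al. (2023), up to logarithms, in their own corruption model. It answers the second at the error level that the statistical query bound suggests is best for efficient algorithms.

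Some gaps remain. Our algorithm solves linear and semidefinite programs, so it is slower than their $\tilde O(nd\kappa)$-time method when $\kappa$ is small. We have not optimized the powers of $\ell$, and $\log(1/\delta)$ multiplies $d$ in (5), unlike in HPTR. We do not claim that the term $\eta D$ is tight, and $\sqrt{\eta\kappa}$ is not tight when $\Sigma$ is known.

# Appendix

## A Related work

**Private estimation.** Testing stability before adding noise is the propose-test-release method of Dwork and Lei (2009). Our core weights adapt the construction of Brown, Hopkins and Smith (2023), who average nested maximal outlier-free sets that interlace between neighbors. They define outliers by leverage. We use $\ell_1$ sensitivity in the sense of Langberg and Schulman (2010). Kothari, Manurangsi and Velingker (2022) stabilize robust estimators with strongly convex potentials. The property that our filter satisfies is the joint differential privacy of Kearns et al. (2014).

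**Robust regression.** Filtering the covariates before a Huber or least absolute deviation fit is due to Pensia, Jog and Loh (2020). They also show, without privacy, that independent heavy-tailed noise need not worsen the rate. Spectral packing constraints on weights appear in Cheng, Diakonikolas and Ge (2019). Errors of order $\sqrt{\eta\kappa}$ appear without privacy in Klivans, Kothari and Meka (2018) and Adil et al. (2026).

**Optimization.** Our control of Hessians is the generalized self-concordance argument of Bach (2010). The relaxation (3) and its Gaussian rounding are a form of Nesterov's (1998) $\pi/2$ theorem.

## B Preliminaries on differential privacy

We use the following standard facts.

- **Noise addition** (Dwork and Roth, 2014). Let two vectors be at Euclidean distance at most $\Delta$, and let $\varepsilon_0<1$. Adding Gaussian noise with standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ to each coordinate makes them $(\varepsilon_0,\delta_0)$-close. For scalars, $\mathrm{Lap}(\Delta/\varepsilon_0)$ noise makes them $(\varepsilon_0,0)$-close.
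- **Composition** (Dwork and Roth, 2014). Closeness parameters add under adaptive composition.
- **Subsampling** (Balle, Barthe and Gaboardi, 2018). Running an $(\varepsilon',\delta')$-DP algorithm on $m$ of $n$ rows drawn without replacement is $(\frac mn(e^{\varepsilon'}-1),\frac mn\delta')$-DP.
- **Histogram** (Bun, Nissim and Stemmer, 2016). For $k$ values in countably many bins, an efficient $(\varepsilon_0,\delta_0)$-DP algorithm reports all bin frequencies within $1/20$ with probability $1-\zeta'$, provided $k\ge C\varepsilon_0^{-1}\log(k/(\delta_0\zeta'))$.

The next lemma is also standard; compare Brown, Hopkins and Smith (2023).

**Lemma B.1.** *There is an absolute constant $c>0$ with the following property. If $J,J'\succ0$ and*
$$\|w'-w\|_J\le\frac{c\,\phi\,\varepsilon_0}{\sqrt{\log(2/\delta)}},\qquad \|J^{-1/2}J'J^{-1/2}-\mathbf I\|_F\le\frac{c\,\varepsilon_0}{\log(2/\delta)},$$
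*then $P=\mathcal N(w,\phi^2J^{-1})$ and $P'=\mathcal N(w',\phi^2J'^{-1})$ satisfy $P(\cdot)\le e^{\varepsilon_0}P'(\cdot)+\delta_0$.*

*Proof.* An affine map sends $P$ to $\mathcal N(0,\mathbf I)$ and $P'$ to $\mathcal N(u,(\mathbf I+E)^{-1})$, where $\|u\|=\|w'-w\|_J/\phi$ and $E=J^{-1/2}J'J^{-1/2}-\mathbf I$. The log density ratio at $g$ is
$$\tfrac12(g^\top Eg-\operatorname{Tr}E)+\tfrac12\big(\operatorname{Tr}E-\log\det(\mathbf I+E)\big)-g^\top(\mathbf I+E)u+\tfrac12u^\top(\mathbf I+E)u .$$
The second term is at most $\|E\|_F^2$. By the Hanson–Wright inequality and the Gaussian tail bound, with $P$-probability at least $1-\delta_0$ the sum is
$$O\big(\|E\|_F\log(2/\delta)+\|u\|\sqrt{\log(2/\delta)}\big).$$
This is at most $\varepsilon_0$ for small $c$. ∎

## C Regularity of the clean data

From now on, assume that line 1 of Algorithm 1 does not stop. Then $d\le m\le n\le e^\ell$. For large $C_Q$, the definitions in Section 3.1 give
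$$\frac1T\le h^2\le\frac{C\varepsilon_0^2}{C_Q\,\ell^2\log(2/\delta)},\qquad h\le\frac1{10},\qquad 17h^2k\le1,\qquad \phi\le1, \tag{7}$$
$$\alpha m\ge\sqrt{m(d+\ell)}\ge\sqrt{C_Q}\,D\ell,\qquad \lfloor m/k\rfloor\ge\frac m{2k}\ge\frac{C_Q}{4C_k}D^2\ell . \tag{8}$$
Here $C$ does not depend on $C_Q$. In particular $k\le T$, so (4) is well defined.

Call an event *very likely* if it fails with probability $O(e^{-3\ell})$. We use $O(n)$ such events. Since $n\ge Q$ is large, their total failure probability is at most $\zeta/2$.

A *block* is either $S_0$ or one of its $k$ batches. The sampled indices are independent of the data, so the clean versions $(x_i^\circ,z_i)$ of the rows of a block are i.i.d. Write $u_i=\Sigma^{-1/2}x_i^\circ$.

**Lemma C.1.** *There is $c_0\in(0,1/2]$ such that a block of size $b$ is very likely to be* regular*, meaning:*

- **(R1)** $\|u_i\|\le D$ *for all $i$, and* $\sum_iu_iu_i^\top\preceq2b\,\mathbf I$.
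- **(R2)** *For all $v\in\mathbb R^d$ and $t\in\mathbb R$, at least $c_0b$ rows have* $|v^\top x_i^\circ+tz_i|\ge\frac12(\|v\|_\Sigma^2+t^2\sigma^2)^{1/2}$.
- **(R3)** *At most $c_1b$ rows have* $|z_i|>A_0\sigma$.

*For $S_0$ and any fixed $\theta\ge M\sigma$, the following are also very likely:*

- **(R4)** $\sum_{i\in E}|v^\top x_i^\circ|\le C\alpha\log^a(1/\alpha)\,m\|v\|_\Sigma$ *for all $v$ and all $E$ with $|E|\le39\alpha m$.*
- **(R5)** $\|\sum_iu_i\psi(z_i/\theta)\|\le C\alpha m$.

*Proof.* (R1). Each coordinate of $u_i$ has $L^p$ norm at most $Cp^a$. By Minkowski's inequality, $\|u_i\|$ has $L^p$ norm at most $C\sqrt d\,p^a$ for $p\ge2$. Taking $p=4\ell$ and $C_D$ large gives $\mathbb P(\|u_i\|>D)\le e^{-4\ell}$. So it is very likely that every $u_i$ equals $\bar u_i=u_i\mathbf 1\{\|u_i\|\le D\}$. Since $\mathbb E\bar u_i\bar u_i^\top\preceq\mathbf I$, the matrix Chernoff bound (Tropp, 2012) gives
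$$\mathbb P\Big(\Big\|\sum_i\bar u_i\bar u_i^\top\Big\|_2>2b\Big)\le d(e/4)^{b/D^2}\le e^{-3\ell}.$$

(R2). The variable $Y=v^\top x^\circ+tz$ has $\mathbb EY^2=\|v\|_\Sigma^2+t^2\sigma^2$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$. By Paley–Zygmund, the event in (R2) has probability at least a constant, which we call $2c_0$. These events are unions of two halfspaces in $\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$. By the VC law of large numbers (Vershynin, 2018, Section 8.3) and McDiarmid's inequality, all empirical frequencies are very likely within $C\sqrt{(d+\ell)/b}\le c_0$ of their means.

(R3). By Chebyshev's inequality, $\mathbb P(|z|>A_0\sigma)\le c_1/2$. Apply Hoeffding's inequality.

For (R4) and (R5) we use Bousquet's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 12) in the following form. Let the functions $f_v$ be bounded by $2D$ and have variance at most $4$, and let
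$$Z=\sup_{\|v\|=1}\sum_i\big(f_v(\bar u_i,z_i)-\mathbb Ef_v\big).$$
Then it is very likely that $Z\le2\mathbb EZ+C(\sqrt{m\ell}+D\ell)$. If $\mathbb EZ\le C\sqrt{md}$, then (8) gives $Z\le C\alpha m$.

(R4). Choose $r=C\log^a(1/\alpha)$ such that $\mathbb E(|v^\top u|-r)_+\le\alpha$ for every unit $v$. Take $f_v=(|v^\top\bar u|-r)_+$. Symmetrization and contraction give $\mathbb EZ\le C\sqrt{md}$. For unit $v$,
$$\sum_{i\in E}|v^\top\bar u_i|\le|E|r+\alpha m+Z\le C\alpha\log^a(1/\alpha)\,m .$$

(R5). Take $f_v=v^\top\bar u\,\psi(z/\theta)$. A second moment computation gives $\mathbb EZ\le2\sqrt{md}$. It remains to bound $\mathbb Ef_v$. Replacing $\bar u$ by $u$ changes it by at most $2e^{-2\ell}\le\alpha$. In case (ii), $\mathbb E[u\,\psi(z/\theta)]=0$ by independence. In case (i), use $\mathbb E[uz]=0$ and $|\psi(s)-s|\le|s|\mathbf 1\{|s|>1\}$. For large $C_M$, these give
$$|\mathbb E[v^\top u\,\psi(z/\theta)]|\le\theta^{-1}\big(\mathbb E[z^2\mathbf 1\{|z|>M\sigma\}]\big)^{1/2}\le\alpha .$$
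∎

Call a block of size $b$ *tame* if three conditions hold: it is regular; at most $c_1b$ of its rows are altered; and the fraction $\bar\eta$ of its rows with altered covariates satisfies $\beta(\bar\eta)\le c_2$. The small constant $c_2$ is fixed in Lemma D.3.

**Lemma C.2.** *Under the hypotheses of Theorem 4, outside $O(n)$ failures of very likely events, the following hold. The block $S_0$ has at most $3\alpha m$ altered rows. Its fraction $\eta'$ of altered covariates satisfies $\beta(\eta')\le2\beta(\eta)+\alpha$. Finally, $S_0$ and at least $0.8k$ batches are tame.*

*Proof.* By the Chernoff bound for sampling without replacement, it is very likely that the two counts are at most $2\alpha m+C\ell$ and $2\eta m+C\ell$. The function $\beta$ is increasing and concave with $\beta(0)=0$, hence subadditive. So $\beta(\eta')\le2\beta(\eta)+CD\ell/m$, and (8) gives the first two claims.

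At most $k/10$ batches contain more than a $10/k$ share of the altered rows. The same holds for altered covariates. Each remaining batch has an altered fraction of at most $60\alpha$, and has $\bar\eta\le20\eta'$. Now apply Lemma C.1 to every block, and take the constant $c$ of Theorem 4 small. ∎

## D Proofs for the filter and the core weights

The first two lemmas hold for arbitrary data. Primes denote quantities computed on a neighbor that differs in row $j$.

**Lemma D.1** (stability of the filter). *The maximizers of (1) satisfy $\sum_{i\ne j}(q_i-q_i')^2\le1/\mu$.*

*Proof.* The objective is strongly concave and tends to $-\infty$ as $W$ becomes singular. So it has a unique maximizer, at which $W=W(q)\succ0$. With $\gamma_i=\mu\,\xi_i^\top W^{-1}\xi_i$, optimality says that $q_i$ is the projection of $2-\gamma_i$ onto $[0,1]$. In particular $q_i\gamma_i\le1$.

Let $q^-$, $W_-$ and $\gamma^-$ belong to the same program with row $j$ omitted. Projection onto an interval is monotone and $1$-Lipschitz, so for $i\ne j$,
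$$(q_i-q_i^-)^2\le(q_i-q_i^-)(\gamma_i^--\gamma_i).$$
Also $\sum_{i\ne j}(q_i-q_i^-)\xi_i\xi_i^\top=W_--W-q_j\xi_j\xi_j^\top$. Summing over $i\ne j$ gives
$$\sum_{i\ne j}(q_i-q_i^-)^2\le\mu\operatorname{Tr}\big[(W_-^{-1}-W^{-1})(W_--W)\big]+\mu q_j\,\xi_j^\top(W^{-1}-W_-^{-1})\xi_j .$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $W^{1/2}W_-^{-1}W^{1/2}$, and let $t=(1-\min_r\lambda_r)_+$. The first term equals $-\mu\sum_r(\lambda_r-1)^2/\lambda_r$, which is at most $-\mu t^2$. The second is at most $q_j\gamma_jt\le t$. So the sum is at most $t-\mu t^2\le1/(4\mu)$.

The same bound holds for $q'$ with the same $q^-$. The triangle inequality finishes the proof. ∎

**Lemma D.2** (interlacing). *For $\tau\ge1$ we have $G'_{\tau+1}\setminus\{j\}\subseteq G_\tau$. If $j\in G'_{\tau+1}$, then $\tau|v^\top x_j'|\le N_{G_\tau}(v)$ for all $v$. Moreover, $|\omega_i-\omega_i'|\le1/T$ for $i\ne j$.*

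*Proof.* Let $G=G'_{\tau+1}$. Row $j$ contributes at most a $1/(\tau+1)$ share of $N'_G(v)$. So for every $i\in G$,
$$N_{G\setminus\{j\}}(v)\ge\frac{\tau}{\tau+1}N'_G(v)\ge\tau|v^\top x_i'| .$$
Thus $G\setminus\{j\}$ is $\tau$-balanced in the unprimed dataset, and the first two claims follow. By (2), $T\omega_i'\le T\omega_i+1$ for $i\ne j$. Exchanging the datasets gives the reverse bound. ∎

**Lemma D.3** (the surviving rows). *Consider a tame block. Suppose that $\Lambda\in[\lambda_{\max},A^4\lambda_{\max}]$ and that all filter noises satisfy $|\nu_i|\le1/5$. Filter the block and compute its cores. Let $H$ be the kept rows with unaltered covariates, and let $F=G_T\setminus H$. Then:*

1. *At most $12\bar\eta b$ rows with unaltered covariates are deleted.*
2. *$H\subseteq G_{3T}$, so $\omega_i=1$ on $H$.*
3. *$N_F(v)\le C\beta(\bar\eta)\,b\|v\|_\Sigma\le(c_0/16)\,b\|v\|_\Sigma$ for all $v$.*
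4. *The set $I$ of unaltered rows of $H$ with $|z_i|\le A_0\sigma$ has $|H\setminus I|\le2c_1b$ and $|I|\ge(1-c_0/4)b$.*

*Proof.* Kept rows have $q_i\ge1/4$, and deleted rows have $q_i\le3/4$. This remains true if the algorithm computes $q$ with error $1/20$ per coordinate.

(1) Let $U$ be the set of rows with unaltered covariates, and let $q^*=\mathbf 1_U$. By (R1), $W(q^*)\succeq2\mathbf I$, and $\|\xi_i\|^2\le1/\mu$ on $U$. Concavity of $\log\det$ gives
$$\mu\log\det W(q)-\mu\log\det W(q^*)\le\mu\sum_i(q_i^*-q_i)\,\xi_i^\top W(q^*)^{-1}\xi_i\le\tfrac12\sum_{i\in U}(1-q_i).$$
On $[0,1]$, the function $2q-q^2/2$ has slope at least $1$ and value at most $3/2$. Therefore
$$0\le\Phi(q)-\Phi(q^*)\le\tfrac32\bar\eta b-\tfrac12\sum_{i\in U}(1-q_i).$$
Each deleted row has $1-q_i\ge1/4$, which proves the claim.

(4) By part 1, $|H|\ge(1-13c_1)b$. Tameness and (R3) give $|H\setminus I|\le2c_1b$. Finally, $15c_1\le c_0/4$.

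(2) By (R2) with $t=0$ and by (R1), every $i\in H$ satisfies
$$N_H(v)\ge\tfrac12(c_0-13c_1)\,b\|v\|_\Sigma\ge\tfrac{c_0}4\,b\|v\|_\Sigma\ge3TD\|v\|_\Sigma\ge3T|x_i^\top v| .$$
So $H$ is $3T$-balanced.

(3) The set $F$ has at most $\bar\eta b$ nonzero covariates. Since $W(q)\succ0$, the kept rows satisfy $\sum_ix_ix_i^\top\preceq16\Lambda b\,\mathbf I$. By Cauchy–Schwarz,
$$N_F(v)\le4b\sqrt{\bar\eta\Lambda}\,\|v\|\le4A^2\sqrt{\bar\eta\kappa}\;b\|v\|_\Sigma .$$
This suffices unless $\beta(\bar\eta)=\bar\eta D$. In that case $\bar\eta b/T\le24\bar\eta D/c_0\le1/2$, once $c_2$ is small. Balancedness of $G_T$ gives $N_F\le(\bar\eta b/T)(N_F+N_H)$, and (R1) gives $N_H(v)\le\sqrt2\,b\|v\|_\Sigma$. Hence $N_F(v)\le C\bar\eta D\,b\|v\|_\Sigma$.

The last inequality of part 3 holds once $c_2$ is small enough. ∎

Each event $|\nu_i|\le1/5$ is very likely, as it fails with probability at most $2e^{-8\ell}$.

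## E Proof of Theorem 5 on private scale estimation

**Privacy.** Fix the filter noises. Changing one row changes at most one of the $k$ values in line 2. Given $\Lambda$, it also changes at most one value in line 3. Composing the two histograms gives $(2\varepsilon_0,2\delta_0)$-DP.

**Aggregation.** Suppose that at least $0.8k$ values lie in $[t/A,At]$. This interval meets at most two bins, so one of them has frequency at least $0.4$. Any bin that misses the interval has frequency at most $0.2$. By the choice of $k$, the histogram is very likely accurate to $1/20$. The winning bin then meets the interval, so the output lies in $[t,A^4t]$.

By Lemma C.2, it remains to show that on a tame batch each statistic is within a factor $A$ of its target.

**The first statistic.** The indicator of the unaltered rows is feasible, so the minimum is at most $2\lambda_{\max}$ by (R1). Applying (R2) to a top eigenvector of $\Sigma$ shows that the minimum is at least $(c_0-2c_1)\lambda_{\max}/4\ge c_0\lambda_{\max}/8$. This proves the claim about $\Lambda$.

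**The second statistic.** Now Lemma D.3 applies. Let $w$ be the fit in line 3, and let $v=w-w^*$. By (R2) and (R1), respectively,
$$N_I(v)\ge\tfrac{c_0}4\,b\|v\|_\Sigma,\qquad N_{H\setminus I}(v)\le2\sqrt{c_1}\,b\|v\|_\Sigma=\tfrac{c_0}{16}\,b\|v\|_\Sigma .$$
All active rows lie in $H\cup F$. Comparing the objective at $w$ and at $w^*$ gives
$$0\ge N_I(v)-2A_0\sigma b-N_{H\setminus I}(v)-N_F(v)\ge\tfrac{c_0}8\,b\|v\|_\Sigma-2A_0\sigma b .$$
So $\|v\|_\Sigma\le16A_0\sigma/c_0$.

By (R2) with $t=-1$, at least $(c_0-c_1)b\ge c_0b/2$ absolute residuals are at least $\sigma/2$. By (R1), at most $c_1b$ rows have $|v^\top x_i^\circ|>A_0\|v\|_\Sigma$. Together with (R3) and tameness, this shows that all but $3c_1b<c_0b/2$ absolute residuals are at most $A_0(\sigma+\|v\|_\Sigma)\le A\sigma$. The recorded value therefore lies in $[\sigma/2,A\sigma]$. ∎

## F Proof of Theorem 4 on the analysis of Algorithm 1

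We use an elementary *localization fact* twice. Let $f$ be convex and $P\succ0$. Suppose that $\|\nabla f(w_0)\|_{P^{-1}}\le g_0$, and that $\nabla^2f\succeq\lambda P$ on the ball $\|w-w_0\|_P\le r$, where $r>g_0/\lambda$. Then $f$ has a unique minimizer, within $P$-distance $g_0/\lambda$ of $w_0$. Indeed, along every ray from $w_0$, the derivative of $f$ is positive beyond that distance.

**Step 1: A positive score implies stability.** In Steps 1 and 2, $\theta$ is fixed, and the two inputs to line 5 are arbitrary neighbors that differ in row $j$.

**Lemma F.1.** *If $\mathrm{score}\ge1$, then $\hat w'$ and $J'$ are defined, and*
$$\|\hat w'-\hat w\|_J\le12h,\qquad\|J^{-1/2}J'J^{-1/2}-\mathbf I\|_F\le16h^2 .$$

*Proof.* The cores are nested, so $R_{2T}\le B\sqrt m=hT$. Taking $V$ of rank one in (3) gives
$$N_{G_{2T}}(v)\le hT\|v\|_J\quad\text{for all }v. \tag{9}$$
By Lemma D.2, a row $i\neq j$ that is active in either dataset lies in $G_{2T}$. The same lemma and balancedness show that every covariate $x$ that is active in either dataset, including both versions of row $j$, satisfies $2T|x^\top v|\le N_{G_{2T}}(v)$. By (9), such a covariate has
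$$\|x\|_{J^{-1}}\le h/2. \tag{10}$$

*Gradient.* We have $\nabla L(\hat w)=0$ and $|\psi|\le2$. For $i\ne j$ we also have $|\omega_i'^2-\omega_i^2|\le2/T$. Hence
$$|v^\top\nabla L'(\hat w)|\le\frac4TN_{G_{2T}}(v)+2\cdot2\cdot\frac h2\|v\|_J\le6h\|v\|_J .$$

*Hessian.* Fix $w$ with $\|w-\hat w\|_J\le13h$. For each $i\ne j$ that is active in either dataset, put
$$p_i=\omega_i\sqrt{\rho''(x_i^\top\hat w-y_i/\theta)},\qquad p_i'=\omega_i'\sqrt{\rho''(x_i^\top w-y_i/\theta)},\qquad t_i=|x_i^\top(w-\hat w)| .$$
By (10), $t_i\le7h^2\le1$. Since $\rho''\le1$ and $\log\rho''$ is $1$-Lipschitz, $|p_i'-p_i|\le1/T+p_it_i$. The definition of $J$ gives $\sum_ip_i^2t_i^2\le\|w-\hat w\|_J^2$. Therefore
$$\|p'-p\|\le\sqrt m/T+13h\le14h .$$

Let $U$ and $U'$ have columns $p_iJ^{-1/2}x_i$ and $p_i'J^{-1/2}x_i$. Then $\|U\|_2\le1$, and (10) gives $\|U'-U\|_F\le7h^2$. So
$$\|U'U'^\top-UU^\top\|_F\le14h^2+49h^4\le15h^2 .$$
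By (10), the two versions of row $j$ add at most $h^2/4$ each. Thus
$$\|J^{-1/2}\nabla^2L'(w)J^{-1/2}-\mathbf I\|_F\le16h^2\le\tfrac12 . \tag{11}$$

In particular, the active covariates of the neighbor span $\mathbb R^d$. Localization with $P=J$, $g_0=6h$, $\lambda=1/2$ and $r=13h$ gives $\|\hat w'-\hat w\|_J\le12h$. Now apply (11) at $w=\hat w'$. ∎

**Step 2: The score has sensitivity one.** By symmetry, it suffices to show that $\mathrm{score}=s\ge2$ implies $\mathrm{score}'\ge s-1$.

Let $\tau=2T-s$, so that $\tau\ge T$. By Lemma F.1, any $V\succeq0$ with $\operatorname{Tr}(J'V)\le1$ has $\operatorname{Tr}(JV)\le(1-16h^2)^{-1}$. By Lemma D.2, $G'_{\tau+1}\setminus\{j\}\subseteq G_\tau$. If $j\in G'_{\tau+1}$, that lemma also gives $\|x_j'\|_{J^{-1}}\le R_\tau/T$.

Using $x^\top Vx\le\|x\|^2_{J^{-1}}\operatorname{Tr}(JV)$ for this last row, and then (7), we obtain
$$R'_{\tau+1}\le(1+1/T)(1-16h^2)^{-1/2}R_\tau\le e^{17h^2}R_\tau\le Be^{-(s-1)/k}\sqrt m .$$
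Since $\tau+1=2T-(s-1)$, this is the claim.

**Step 3: Privacy.** We allow for the numerical errors of Appendix G. They change each score by at most $1$, at most double the bounds of Lemma F.1, and perturb $q$ by at most $\mu^{-1/2}$ in Euclidean norm.

*Lines 5–7 are $(2\varepsilon_0,\delta_0)$-DP.* Suppose first that both exact scores are positive. The computed scores differ by at most $3$, so the tests in line 6 are $(\varepsilon_0,0)$-close. Lemma F.1 applies in both directions. By (7) and the choice of $\phi$, Lemma B.1 shows that the Gaussians in line 7 are $(\varepsilon_0,\delta_0)$-close.

Otherwise, both exact scores are at most $1$ by Step 2. Each run then passes line 6 with probability at most $e^{-(k/2-2)\varepsilon_0/3}\le\delta_0$. So the outputs are $(0,\delta_0)$-close.

*Lines 4–7 are $(3\varepsilon_0,2\delta_0)$-DP for fixed $\Lambda$ and $\theta$.* Let two inputs differ in row $j$. By Lemma D.1, the computed vectors $(q_i)_{i\ne j}$ differ by at most
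$$3\mu^{-1/2}=\frac{3\varepsilon_0}{\ell\sqrt{C_Q\log(2/\delta)}}.$$
The filter noise has standard deviation $1/(20\sqrt\ell)$. So for large $C_Q$, the joint laws of the decisions on rows $i\ne j$ are $(\varepsilon_0,\delta_0)$-close.

Condition on a common value of these decisions. Whatever happens to row $j$ in the two runs, the filtered datasets are neighbors. The two conditional output laws are therefore mixtures in which every component of one is $(2\varepsilon_0,\delta_0)$-close to every component of the other. Hence the mixtures are $(2\varepsilon_0,\delta_0)$-close, and composition proves the claim.

*The whole algorithm.* With Theorem 5, lines 3–7 are $(5\varepsilon_0,\delta)$-DP as a function of $S_0$. Since $\varepsilon_0<1$, we have $e^{5\varepsilon_0}-1\le150\varepsilon_0$. After subsampling, the first privacy parameter is at most
$$150\,\varepsilon_0m/n=150\sqrt{Qm}/n\le\varepsilon,$$
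by the check in line 1. That check does not read the data.

**Step 4: Accuracy of the fit.** Condition (5) ensures that line 1 does not stop. Work on the events of Lemmas C.1 and C.2 and Theorem 5, and assume that all $|\nu_i|\le1/5$. The estimate $\hat\sigma$ is one of at most three fixed numbers in $[\sigma,A^4\sigma]$. We require (R5) for each of the resulting values of $\theta$.

Let $H,F,I$ be the sets of Lemma D.3 for $S_0$, and let $w_0=w^*/\theta$. Let $E$ be the set of rows that are altered or deleted. Then $|E|\le3\alpha m+36\alpha m=39\alpha m$. Every row outside $E$ is clean and has weight $1$. Writing $\psi_i=\psi(y_i/\theta-x_i^\top w_0)$, we have
$$-\nabla L(w_0)=\sum_{i=1}^mx_i^\circ\psi(z_i/\theta)-\sum_{i\in E}x_i^\circ\psi(z_i/\theta)+\sum_{i\in E\cap H}x_i^\circ\psi_i+\sum_{i\in F}\omega_i^2x_i\psi_i .$$
Bound the first sum by (R5), the next two by (R4), and the last by Lemmas D.3 and C.2. This gives
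$$\|\nabla L(w_0)\|_{\Sigma^{-1}}\le Cm\big(\alpha\log^a(1/\alpha)+\beta(\eta)\big). \tag{12}$$

Let $r=\sqrt{c_0/32}$ and $\|w-w_0\|_\Sigma\le r$. By (R1), at most $8r^2m=c_0m/4$ rows of $I$ have $|x_i^\top(w-w_0)|>1/2$. Taking $M\ge2A_0$, every row of $I$ has $|z_i|/\theta\le1/2$. So at least $(1-c_0/2)m$ clean rows have weight $1$ and $\rho''=1$ at $w$. For any $v$, (R2) shows that at least $c_0m/2$ of them have $|x_i^\top v|\ge\|v\|_\Sigma/2$. Hence
$$\nabla^2L(w)\succeq\frac{c_0m}8\,\Sigma . \tag{13}$$

When the constant $c$ of the theorem is small, localization applies to (12) and (13). It gives
$$\|\hat w-w_0\|_\Sigma\le C\big(\alpha\log^a(1/\alpha)+\beta(\eta)\big)<r,\qquad J\succeq\frac{c_0m}8\,\Sigma . \tag{14}$$

**Step 5: The test passes and the noise is small.** By (R1) and Lemma D.3,
$$N_{G_T}(v)=N_H(v)+N_F(v)\le2m\|v\|_\Sigma .$$
Let $V\succeq0$ have $\operatorname{Tr}(JV)\le1$, and draw $v\sim\mathcal N(0,V)$. By Jensen's inequality and (14),
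$$\sum_{i\in G_T}\sqrt{x_i^\top Vx_i}=\sqrt{\tfrac\pi2}\;\mathbb EN_{G_T}(v)\le\sqrt{2\pi}\,m\sqrt{\operatorname{Tr}(\Sigma V)}\le\sqrt{\frac{16\pi m}{c_0}}\le\frac{B\sqrt m}e .$$
So $R_{2T-k}\le R_T\le B\sqrt m/e$, and the score is $k$. It is therefore very likely that line 6 passes.

It is also very likely that $\|g\|\le C\sqrt{d+\ell}$. By (7), (8) and (14),
$$\|\phi J^{-1/2}g\|_\Sigma\le C\sqrt{(d+\ell)/m}\le C\alpha .$$
Add this to (14) and multiply by $\theta\le A^4M\sigma$. This proves (6) with probability at least $1-\zeta$. ∎

## G Running time

As usual, we assume exact sampling from Gaussian and Laplace distributions. The remaining computation is polynomial in $n$, $d$ and the bit length of the input.

**Cores and batch statistics.** The balance inequality holds for row $i$ and all $v$ exactly when $\tau x_i\in\{\sum_{r\in G}t_rx_r:|t_r|\le1\}$. This is a linear program. Start with all rows, and repeatedly remove a row that violates the inequality for the current set. No row of $G_\tau$ is ever removed, so the process ends at $G_\tau$.

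The fits in Algorithm 2 are also linear programs. Its spectral statistic is a semidefinite program, and the choice of $A$ leaves room for an error of a factor $2$ in its value.

**Filter.** The objective (1) is $1$-strongly concave. At its maximizer, $\Phi(q)\ge\Phi(0)$ implies $W(q)\succeq4e^{-3D^2/2}\mathbf I$. The ellipsoid method therefore finds $q$ within Euclidean distance $\min\{1/20,\mu^{-1/2}\}$ in polynomial time.

**Fit and score.** Suppose that the active covariates span, and let $P=\sum_{\omega_i>0}x_ix_i^\top$. Then $J\preceq P$. The Hessians of $L$ at two points at $P$-distance $t$ agree within a factor $e^t$. By (9), a positive score implies $J\succeq P/(B^2m)$.

Nonzero weights $\omega_i^2$ are at least $T^{-2}$, and $\rho(s)\ge|s|-1$. So $\|\hat w\|_P$ is bounded by a polynomial in $m$ and $\max_i|y_i|/\theta$. The ellipsoid method thus finds $\bar w$ with $L(\bar w)-L(\hat w)\le m^{-C}$, for any desired constant $C$.

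Let $t=\|\bar w-\hat w\|_P$. If the Hessian at either $\bar w$ or $\hat w$ dominates $P/(2B^2m)$, then Taylor's formula along the segment between them gives
$$L(\bar w)-L(\hat w)\ge\frac{\min\{t,1\}^2}{4eB^2m}.$$
In that case $t$ is smaller than any prescribed inverse power of $m$.

Consequently, if $\nabla^2L(\bar w)\not\succeq P/(2B^2m)$, the exact score is $0$, and we set it to $0$. Otherwise we use $\bar w$ and $\nabla^2L(\bar w)$ in place of $\hat w$ and $J$. Since $h^2\ge1/m$, the resulting errors are arbitrarily small multiples of $h$ and $h^2$ in the norms of Lemma F.1.

Finally, each $R_\tau$ is a concave maximization and can be computed within a factor $e^{1/k}$. By (4), this changes the score by at most $1$. These are the errors allowed in Step 3, so the proof of Theorem 4 is complete. ∎
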